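# Robust Satisficing Gaussian Process Bandits Under Unobserved Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Gaussian process (GP) bandits in which an adversary moves every action by at most an unknown distance $\epsilon$, and the learner must reach a threshold $\tau$ without seeing where the action was moved. Saday, Yıldırım and Tekin left this setting open. We determine its minimax regret under two criteria. First, lenient regret is $\Theta(T(\log\log T/\log T)^2)$ for the Matérn and squared exponential kernels in every dimension. We find the exact locally minimax constant, and show that the regret remains $T^{1-o(1)}$ when the threshold is attainable with a small fixed margin. Second, polynomial rates return if surpluses may offset shortfalls. For Matérn kernels of non-integer smoothness above one, we determine this net regret jointly in $T$ and $\epsilon$, up to a factor $\log^2T$. The rate has three phases, and one algorithm attains it for every $\epsilon$. We prove that such adaptation is impossible without the threshold.

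## 1 Introduction

Bayesian optimization uses the smoothness of an unknown function to transfer information between actions. This transfer relies on knowing where each measurement was taken. In many applications the implemented action differs from the requested one, and the difference is never recorded. A patient may take a different dose, or a manufactured part may deviate from its design.

Robust optimization (RO) protects against such deviations by maximizing the worst reward in a ball of specified radius. Robust satisficing (RS) asks the user for a reward threshold instead [1, 2]. Saday, Yıldırım and Tekin [3] developed RS for GP bandits under attacks of unknown size. Their algorithm AdveRS-2 has lenient regret $\tilde O(\sqrt T)$ for the squared exponential (SE) kernel whenever the threshold is robustly attainable. It observes the perturbed action, and they leave unobserved perturbations as a future direction. We determine how much of their guarantee survives in that setting.

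**Related Works.** Adversarially robust GP optimization was introduced in [4] and refined in [5, 6]. In these works the sampled locations are known. Random input errors are treated in [7], and lenient regret without attacks in [8, 9]. Adversarial kernel bandits [10, 11] require the reward to be a function of the *requested* action with bounded kernel norm, which fails under our attacks. Learning against a maximin benchmark is studied for imprecise bandits [12, 13], and for finite and bilinear games with a hidden opponent [14]. Discretization combined with an adversarial bandit algorithm [15] gives net regret $\tilde O(T^{(m+1)/(m+2)})$ for Lipschitz functions in dimension $m$. That bound gains nothing from smoothness or from a small budget.

We borrow three ideas. Polynomial estimators paired with moment matching come from functional estimation and testing [16–19]. That bandit adaptation has a polynomial cost, which knowledge of the optimal value can remove, was shown for unknown smoothness in [20, 21]. Our search procedure uses the Yomdin–Gromov parametrization of semialgebraic sets [22].

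**Contributions.**

- We find the optimal lenient regret under unobserved attacks, including its leading constant (Theorems 3.1 and 3.2).
- We find the optimal net regret as a function of horizon, budget and smoothness (Theorems 3.4 and 3.5).
- We show that the RS regret of [3] can be sublinear for a constant unknown budget but not for varying budgets (Proposition 4.1).
- We prove that a threshold permits adaptation to the budget that is otherwise impossible (Proposition 4.2).

## 2 Problem Formulation

Let $k(x,x')=k_0(|x-x'|)$, with $k_0(0)=1$, be a Matérn-$\nu$ or SE kernel on $\mathbb R^m$. The unknown function $f$ has norm at most $B$ in the reproducing kernel Hilbert space (RKHS) of $k$. In round $t\le T$ the learner requests $\tilde x_t\in\mathbb R^m$. The adversary then chooses $x_t$, possibly at random, with $|x_t-\tilde x_t|\le\epsilon_t\le\epsilon\le1$. It knows $f$, the history and $\tilde x_t$. The learner observes only
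$$y_t=f(x_t)+\eta_t,$$
where $\eta_t$ is fresh $\mathcal N(0,1)$ noise. It knows $k,B,T,\tau$, but not the budgets. Euclidean balls are also balls of the kernel metric used in [3].

### 2.1 Robust Satisficing

Let $\underline f(x)$ and $\overline f(x)$ be the minimum and maximum of $f$ on the closed ball $\mathbb B(x,\epsilon)$. By continuity, the rewards that an adversary with budget $\epsilon$ can produce at $x$ form the interval $[\underline f(x),\overline f(x)]$. The robust value is $V(f)=\sup_x\underline f(x)$. Put $\mathcal C=(-1,1)^m$.

**Assumption 2.1.** $V(f)\ge\tau>0$ and $\{f\ge\tau\}\subset\mathcal C$.

The inequality $V(f)\ge\tau$ is the attainability condition under which AdveRS-2 is analyzed. The inclusion bounds the search region without introducing boundary effects.

### 2.2 Kernel Properties

The Matérn RKHS is the Sobolev space $H^{\nu+m/2}(\mathbb R^m)$ with an equivalent norm [23], and the SE RKHS embeds continuously in each of these spaces. We use the following standard consequences.

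- Translation preserves the norm. Functions of norm at most $B$ are bounded by $B$, are uniformly Hölder continuous, and vanish at infinity.
- For non-integer $\nu$, their derivatives up to order $\lfloor\nu\rfloor$ are uniformly bounded, and the highest ones are uniformly $(\nu-\lfloor\nu\rfloor)$-Hölder.
- If $\psi$ is smooth with compact support, the Matérn norm of $h^\nu\psi(\cdot/h)$ is bounded over $h\le1$.

Constants $c,C$ and those in $\lesssim,\asymp$ depend only on $m,k,B,\tau$ unless stated otherwise.

### 2.3 Regret Measures

The *lenient regret* and the *net regret* are
$$R^{l}_T=\sum_{t\le T}(\tau-f(x_t))^+,\qquad R^{net}_T=\sum_{t\le T}(\tau-f(x_t)).$$
The first asks for the threshold in each round and the second asks for it on average. For $p\ge1$, the *RS regret* of [3] is
$$R^{rs}_T=\sum_{t\le T}\big(\tau-(\kappa_{\tau,p}\epsilon_t)^p-f(x_t)\big)^+ .$$
Here $\kappa_{\tau,p}$ is the least $\kappa$ for which some $x$ satisfies $f(x')\ge\tau-(\kappa|x'-x|)^p$ for all $x'$.

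## 3 Algorithms and Theoretical Results

**Algorithm for lenient regret.** An action can have a satisfactory mean reward and still fall below $\tau$ often. We therefore test higher moments. Put
$$L_2=\log\log T,\quad L=\frac{\log T}{L_2},\quad \xi=T^{-1/\sqrt{L_2}},\quad n=\big\lfloor\tfrac12(1-L_2^{-1/3})L\big\rfloor .$$
With $\mathrm{Ch}_n$ the Chebyshev polynomial of degree $n$, define
$$p_{a,b}(v)=\mathrm{Ch}_n\Big(\frac{a+b-2v}{b-a}\Big)^2,\qquad \hat p_{a,b}(y)=\mathbb E_{Z\sim\mathcal N(0,1)}\,p_{a,b}(y+\mathrm iZ).$$
Take a grid of $\mathcal C$ with $\xi^{-O(1)}$ points, fine enough that $f$ changes by at most $\xi$ over the diameter of a cell. A *claim* $(x,a,b)$ asserts that $[\underline f(x),\overline f(x)]\subset[a,b]$. We use all claims with $x$ in the grid, $a,b\in\tau+\xi\mathbb Z$, $a\ge\tau-\xi$ and $a+1/L_2\le b\le B+1$. Let $K$ be their number. The *price* of a claim is $\Phi_n(a-\tau+\xi,b-a)$, where
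$$\Phi_n(\gamma,M)=\max_{w\ge0}\frac{w}{\mathrm{Ch}_n(1+2(\gamma+w)/M)^2}.$$

> **Algorithm 1.** Take the claims in order of increasing price. For claim $(x,a,b)$, request $x$ until the sum of $\hat p_{a,b}(y_t)-1$ over the rounds of this claim exceeds $T\xi/K$. Then move to the next claim. If none remains, play arbitrarily.

**Regret analysis of Algorithm 1.** Let $\Lambda=\max_{z>0}z/\cosh z=0.6627\ldots$, the Laplace limit constant.

**Theorem 3.1.** *Fix $\gamma\ge0$ and $M>0$. Suppose that Assumption 2.1 holds and that $[\underline f(x),\overline f(x)]\subset[\tau+\gamma,\tau+\gamma+M]$ for some $x$. Uniformly over such $f$ and all adversaries, Algorithm 1 satisfies*
$$\mathbb E R^l_T\le\begin{cases}(\Lambda^2M+o(1))\,T/L^2,&\gamma=0,\\[2pt] T\exp\big(-(2\operatorname{arsinh}\sqrt{\gamma/M}-o(1))L\big),&\gamma>0.\end{cases}$$

The algorithm knows none of $\gamma,M,\epsilon$. It is nevertheless optimal among learners that know $f$ up to a small translation.

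**Theorem 3.2.** *Fix $\epsilon>0$. Suppose that $\underline f$ has a unique maximizer $x^*$, that $V=V(f)>0$, that $\{f\ge V\}\subset\mathcal C$, and that $M=\overline f(x^*)-V>0$. Let $\zeta\in(0,1)$ and $M'=(1-\zeta)M$. There are $\gamma_0>0$ and finitely many translates $f(\cdot-\theta)$, $|\theta|\le\zeta$, with the following property. For $\tau=V-\gamma$ with $0\le\gamma\le\gamma_0$, they all satisfy Assumption 2.1, and every algorithm can be attacked on one of them so that*
$$\mathbb E R^l_T\ge\begin{cases}(1-\zeta-o(1))\,\Lambda^2M'\,T/L^2,&\gamma=0,\\[2pt] T\exp\big(-(2\operatorname{arsinh}\sqrt{\gamma/M'}+o(1))L\big),&\gamma>0.\end{cases}$$
*The attack does not use the history.*

Thus, at $\tau=V(f)$, the locally minimax lenient regret is asymptotic to
$$\Lambda^2\,\big(\overline f(x^*)-\underline f(x^*)\big)\,T\Big(\frac{\log\log T}{\log T}\Big)^2 .$$
For fixed $0<\epsilon<1$ and $B\ge\tau/k_0(\epsilon)$, the example $f=\tau k(\cdot,0)/k_0(\epsilon)$ shows that the global minimax regret is $\Theta(T/L^2)$.

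**Algorithm for net regret.** Let the kernel be Matérn with non-integer $\nu>1$. Put $s=\min\{\nu,3\}$ and $u=\tau-f$. For an accuracy $\Delta$, define $N(\Delta,\epsilon)=N_1+N_2+N_3$, where
$$N_1=\Delta^{-m/\nu},\qquad N_2=\Big(\frac{\epsilon^{s-1}}\Delta\Big)^m,\qquad N_3=\mathbf 1_{\nu>2}\,\frac{\epsilon^2}{\Delta}\Big(\frac{\epsilon^{1-2/\nu}}{\sqrt\Delta}\Big)^{m-1}.$$
These terms count the places where a satisfactory action can be hidden: under a smooth bump, at a conical peak of $\underline f$, or along a ridge of $\underline f$.

Call $v$ a *valid answer* to a query $x$ if $|v-u(x')|\le|u(x')|/A$ for some $x'\in\mathbb B(x,\epsilon)$. Here $A$ is a large constant. The main technical step, proved in Appendix B, is the following.

**Proposition 3.3.** *There are a constant $A$ and a deterministic procedure $\mathrm{Search}(r,\Delta)$ with this property. Suppose that Assumption 2.1 holds, $\Delta\le c$, $r\le1$ and $\epsilon\le r\le\max\{2\epsilon,\Delta^2\}$. Given valid answers, the procedure makes at most $CN(\Delta,\epsilon)\log^2(1/\Delta)$ queries, and one of them satisfies $\underline f(x)\ge\tau-\Delta$.*

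> **Algorithm 2.** For $K=1,2,4,\ldots$, set $\Delta=\sqrt{K/T}$. For each dyadic $r\in[1/(2T),1]$, run $\mathrm{Search}(r,\Delta)$ for at most $K$ queries. To answer a query $x$, request $x$ repeatedly. Let $v$ be the average of $\tau-y_t$ over the $n$ requests so far, and return $v$ once $v>\Delta+(A+1)\sqrt{8\log T/n}$.

**Regret analysis of Algorithm 2.** Solving $T\Delta^2=N_i$ for each $i$ and adding the resulting values of $T\Delta$ gives
$$\mathcal R(T,\epsilon)=T^{\frac{\nu+m}{2\nu+m}}+\epsilon^{\frac{m(s-1)}{m+2}}\,T^{\frac{m+1}{m+2}}+\mathbf 1_{\nu>2}\,\epsilon^{\frac{2(m+1)-4(m-1)/\nu}{m+5}}\,T^{\frac{m+3}{m+5}} .$$

**Theorem 3.4.** *Under Assumption 2.1, for all $\epsilon\in[0,1]$ and $T\ge2$, Algorithm 2 satisfies $\mathbb ER^{net}_T\le C\,\mathcal R(T,\epsilon)\log^2T$.*

**Theorem 3.5.** *There are positive $B_0,\epsilon_0,T_0$, depending on $m,k,\tau$, such that the following holds for $B\ge B_0$, $\epsilon\le\epsilon_0$ and $T\ge T_0$. Every algorithm, even one given $\epsilon$, has $\mathbb ER^{net}_T\ge c\,\mathcal R(T,\epsilon)$ on some instance satisfying Assumption 2.1.*

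The first term of $\mathcal R$ is the usual rate without attacks [24]. For any fixed $\epsilon>0$ the second term takes over, so smooth functions become as hard as Lipschitz ones. Its dependence on $\epsilon$ stops improving at $\nu=3$. When $m\ge2$ and $\nu>3$, the third term dominates on an intermediate range of budgets.

**Corollary 3.6.** *For the SE kernel, $B\ge B_0$ and $CT^{-1/4}\le\epsilon\le\epsilon_0$, the minimax net regret is $\epsilon^{2m/(m+2)}\,T^{(m+1)/(m+2)+o(1)}$.*

## 4 Adapting to the Unknown Budget

With observed attacks, the RS regret bounds of [3] require only $\tau\le\max f$ and allow arbitrary budgets. With unobserved attacks, it matters whether the budget varies.

**Proposition 4.1.** *Replace Assumption 2.1 by $0<\tau\le\max f$, $\{f\ge\tau\}\subset\mathcal C$ and $\kappa_{\tau,p}<\infty$.*

*(a) If $\epsilon_t=\epsilon$ for all $t$, one algorithm that knows none of $\tau,p,\epsilon$ has $\mathbb ER^{rs}_T=O(T/L^2)$ for all $\tau$ and $p$.*

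*(b) Let $p=1$, let the kernel be SE or have $\nu>1$, and fix $\epsilon>0$. If $\epsilon_t$ may vary in $\{0,\epsilon\}$, every algorithm has $\mathbb ER^{rs}_T=\Omega(T)$ on some instance.*

A central argument for RS is that a threshold is easier to specify than a radius. The next result shows that dropping both has a polynomial cost.

**Proposition 4.2.** *In the setting of Theorem 3.5, fix $\epsilon\in(0,\epsilon_0]$ and consider functions of norm at most $B$ supported in $\mathcal C$. Suppose that an algorithm, given no threshold, has $\mathbb E\sum_t(\max f-f(x_t))\le R_0$ on all of them when there is no attack, where $R_0\ge1$. Then some such $f$ and some attack with budget $\epsilon$ give*
$$\mathbb E\sum_t(V(f)-f(x_t))\ge c_\epsilon\,TR_0^{-1/(m+1)}.$$

If $R_0=\tilde O(T^{(\nu+m)/(2\nu+m)})$, this exceeds $T^{(m+1)/(m+2)}$ by a polynomial factor. Given $\tau=V(f)$, Algorithm 2 attains both rates up to logarithms.

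## 5 Conclusion

Hiding the attack raises lenient regret from $\tilde O(\sqrt T)$ to nearly linear for the SE kernel. Satisficing on average remains possible at polynomial rates, and the threshold suffices to adapt to the budget.

These results describe statistical limits. The asymptotics of Algorithm 1 set in slowly and use the known Gaussian noise law, and neither algorithm is designed for computational efficiency. The three-phase rate concerns Euclidean attacks away from a boundary. Other attack geometries and the gap of $\log^2T$ remain open.

## Appendix A. Proofs

### A.1 Proof of Theorem 3.1

*Prices.* We have $\mathrm{Ch}_n(1+2\sinh^2z)=\cosh(2nz)$. Also $2n\sinh(z/2n)/\cosh z\to z/\cosh z$ uniformly on $z\ge0$. Hence
$$\Phi_n(0,M)\sim\frac{\Lambda^2M}{(2n)^2},\qquad \log\Phi_n(\gamma,M)\sim-4n\operatorname{arsinh}\sqrt{\gamma/M}\quad(\gamma>0).\tag{1}$$
For the second formula, $w=1/n$ gives the lower bound. For the upper bound, write $\gamma+w=M\sinh^2z$. The ratio defining $\Phi_n$ is then at most $4Me^{-(4n-2)z}$. In both cases (1) is attained along a sequence $w_n\to0$.

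The polynomial $p=p_{a,b}$ of a claim is nonnegative and is at most $1$ on $[a,b]$. By the definition of the price,
$$(\tau-v)^+\le\xi+\text{price}\cdot p(v)\quad\text{for all }v.\tag{2}$$
Rounding the action in the theorem to the grid gives a true claim whose price $\Phi^*$ is at most $\Phi_n((\gamma-\xi)^+,M+o(1))$.

*Estimation.* For $|v|\le B$, write $p(v+z)=\sum_jc_jz^j$. Cauchy's estimate gives $|c_j|\le(CL_2)^{2n}$. Moreover $\hat p(v+\eta)=\sum_jc_j\mathrm{He}_j(\eta)$, where $\mathrm{He}_j$ are the Hermite polynomials. So $\hat p(v+\eta)$ has mean $p(v)$ and variance at most
$$\sigma^2=(2n+1)!\,(CL_2)^{4n}\le T^{1-(1-o(1))L_2^{-1/3}}.$$
For large $T$ this is smaller than $T$ times any fixed power of $\xi$.

The errors $\hat p(y_t)-p(f(x_t))$, with $p$ the polynomial of the current claim, are martingale differences. Since $K=\xi^{-O(1)}$, Kolmogorov's inequality shows that all their partial sums have absolute value at most $T\xi/(2K)$, except with probability $4\sigma^2K^2/(T\xi^2)\le\xi$.

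*Regret.* On this event a true claim is never abandoned, so all claims used have price at most $\Phi^*$. Omit the last round of each claim. The sum of $p(f(x_t))$ over its other rounds is at most their number plus $2T\xi/K$. By (2),
$$\mathbb ER^l_T\le\Phi^*(T+2T\xi)+T\xi+2BK+2BT\xi .$$
Both $\xi$ and $K/T$ are $o(e^{-qL})$ for every fixed $q$. Since $2n\sim L$, the theorem follows from (1). ∎

### A.2 Proof of Theorem 3.2

*Two reward laws.* Now take $n=\lceil\frac12(1+L_2^{-1/3})L\rceil$ and $p=p_{V,V+M'}$. Let $z=\tau-w_n$, with $w_n$ as in A.1 for $(\gamma,M')$. Consider the nodes
$$z_j=V+\tfrac12M'\big(1-\cos(j\pi/2n)\big),\qquad 0\le j\le2n .$$
Let $a_j$ be the value at $z$ of the $j$th Lagrange polynomial. Since $z<z_0$, its sign is $(-1)^j$. The value $p(z_j)$ is $1$ for even $j$ and $0$ for odd $j$. Interpolating $1$ and $p$ gives $\sum_ja_j=1$ and $\sum_{j\text{ even}}a_j=p(z)$. Therefore
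$$\mu_+=\frac1{p(z)}\sum_{j\text{ even}}a_j\delta_{z_j},\qquad \mu_-=\frac1{p(z)}\Big(\delta_z+\sum_{j\text{ odd}}|a_j|\delta_{z_j}\Big)$$
are probability measures with the same first $2n$ moments. The expected shortfall under $\mu_-$ is $w_n/p(z)$, which satisfies (1).

Shift both laws to have mean zero. Their supports then lie in $[-2B,2B]$. If such a law has moments $m_j$, its Gaussian convolution has density $\sum_jm_j\mathrm{He}_j/j!$ relative to $\mathcal N(0,1)$. By Jensen's inequality this density is at least $e^{-2B^2}$. The two convolutions therefore satisfy
$$\mathrm{KL}\le\chi^2\le4e^{2B^2}\sum_{j>2n}\frac{(2B)^{2j}}{j!}=o(1/T).\tag{3}$$

*Instances.* Choose $\rho>0$ with $\overline f\ge V+M'$ on $\mathbb B(x^*,3\rho)$. Uniqueness of $x^*$, uniform continuity and decay at infinity give $c_0>0$ and $0<\rho'<\min\{\rho,\epsilon,\zeta\}$ such that
$$\min_{\mathbb B(x,\epsilon-\rho')}f\le V-c_0\quad\text{whenever }|x-x^*|>2\rho .$$
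Take $K\ge1/\zeta$ distinct points $\theta_i\in\mathbb B(0,\rho')$, and put $f_i=f(\cdot-\theta_i)$. For small $c_1\le c_0$, the sets $G_i=\{\underline f_i>V-c_1\}$ are disjoint. Put $\gamma_0=c_1/2$. Assumption 2.1 holds if $\rho'$ and $c_1$ are small enough.

Adversary $i$ responds to a request $x$ as follows.

- If $|x-x^*|>2\rho$, it takes a minimizer of $f$ on $\mathbb B(x,\epsilon-\rho')$ and adds $\theta_i$. The reward does not depend on $i$ and is at most $\tau-c_0/2$.
- Otherwise it draws the reward from $\mu_+$ if $x\in G_i$, and from $\mu_-$ if not. This is feasible for large $T$. The reachable interval contains $[V,V+M']$, and outside $G_i$ it contains $[V-c_1,V+M']$.

Let $\mathbb P_0$ be the law of the history when $\mu_-$ is always used in the second case, and let $T_i$ count the requests in $G_i$. Some $i$ has $\mathbb E_0T_i\le T/K$. By (3), the chain rule and Pinsker's inequality, $\mathbb E_iT_i\le(\zeta+o(1))T$. For large $T$, each request outside $G_i$ has expected shortfall at least $w_n/p(z)$. Apply (1). ∎

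### A.3 Proof of Theorem 3.4

With probability at least $1-2/T^2$, the average noise over every block of $n$ consecutive rounds is at most $\sqrt{8\log T/n}$ in absolute value, for all $n$. Work on this event.

During a query $x$, the average of $u(x_t)$ equals $u(x')$ for some $x'\in\mathbb B(x,\epsilon)$. If the query returns, then $u(x')>\Delta+A\sqrt{8\log T/n}$. So all answers are valid, and a query with $\underline f(x)\ge\tau-\Delta$ never returns. Applying the stopping rule one round before the end shows that a query of length $n$ has net regret at most $n\Delta+C\sqrt{n\log T}$.

By construction $N(\mathcal R/T,\epsilon)\le3\mathcal R^2/T$, and $N$ decreases in $\Delta$. Let $K$ be the first power of two above $C'\mathcal R^2\log^2T/T$, with $C'$ large. If $\sqrt{K/T}>c$, the theorem is trivial. Otherwise one of the guesses $r$ in epoch $K$ meets the conditions of Proposition 3.3, so the algorithm never leaves that epoch. It makes $O(K\log T)$ queries in total. By Cauchy–Schwarz, its net regret is $O(\sqrt{KT}\log T)=O(\mathcal R\log^2T)$. ∎

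### A.4 Proof of Theorem 3.5

**Lemma A.1.** *Let $f_1,\ldots,f_K$ have robust value $\tau$, and let the sets $G_i=\{\underline f_i>\tau-\Delta\}$ be disjoint. Suppose that*
$$\min\{\tau-\Delta,\underline f_j\}\le\overline f_i\quad\text{for all }i,j.\tag{4}$$
*If $K\ge\max\{4,T\Delta^2\}$, every algorithm can be attacked on some $f_i$ so that $\mathbb ER_T^{net}\ge T\Delta/4$.*

*Proof.* Put $f_0=\min\{\tau-\Delta,\max_j\underline f_j\}$. By (4), adversary $i$ can produce the reward $\max\{f_0,\underline f_i\}$. This reward is at most $\tau$, equals $f_0$ outside $G_i$, and is within $\Delta$ of $f_0$ on $G_i$. Under the rewards $f_0$, some $i$ has $\mathbb E_0T_i\le T/K$. Then $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le1/2$, so $\mathbb E_iT_i\le3T/4$. ∎

Fix smooth functions $\chi,\psi$ with values in $[0,1]$. Let $\chi=1$ on $[-\frac12,\frac12]^m$, with support in $[-\frac34,\frac34]^m$. Let $\psi=1$ on $\mathbb B(0,1)$, with support in $\mathbb B(0,2)$. Take $\epsilon,\Delta$ small and $\theta\in[-\frac14,\frac14]^m$. By Section 2.2, the four families below have bounded norms.

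*(i) Bumps, for $\Delta\ge\epsilon^\nu$.* With $h=\Delta^{1/\nu}$, let
$$f_\theta=(\tau-\Delta)\chi+\Delta\,\psi((\cdot-\theta)/h).$$
Then $V(f_\theta)=\tau$ and $G_\theta\subset\mathbb B(\theta,2h)$. The function $(\tau-\Delta)\chi$ lies between the two sides of (4). Packing gives $K\gtrsim N_1$.

*(ii) Narrow peaks, for $\Delta\le\epsilon^\nu$.* Let
$$f_\theta(x)=(\tau-\Delta)\chi(x)+\psi\Big(\frac{2(x-\theta)}{3\epsilon}\Big)\big[\Delta+\epsilon^{\nu-2}(\epsilon^2-|x-\theta|^2)\big].$$
Here $\{f_\theta\ge\tau\}=\mathbb B(\theta,\epsilon)$, so $V(f_\theta)=\tau$. The set $\{f_\theta>\tau-\Delta\}$ lies within distance $\sqrt{\epsilon^2+\Delta\epsilon^{2-\nu}}$ of $\theta$. Hence $G_\theta\subset\mathbb B(\theta,\Delta\epsilon^{1-\nu}/2)$.

The second summand is negative only where $\epsilon<|x-\theta|<3\epsilon$, and the adversary can leave this shell from any point. So $(\tau-\Delta)\chi$ again lies between the two sides of (4). We get $K\gtrsim(\epsilon^{\nu-1}/\Delta)^m$.

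*(iii) Wide peaks, for $\Delta\le c\epsilon^2$.* Let $f_\theta=\tau k(\cdot,\theta)/k_0(\epsilon)$ with $|\theta|\le\epsilon$. Moving $x$ to $x+\theta$ gives the same reward for every $\theta$, which proves (4). We have $\underline f_\theta(x)=\tau k_0(|x-\theta|+\epsilon)/k_0(\epsilon)$, and $-k_0'(z)\gtrsim z$ near zero. So $V(f_\theta)=\tau$, $G_\theta\subset\mathbb B(\theta,C\Delta/\epsilon)$ and $K\gtrsim(\epsilon^2/\Delta)^m$.

*(iv) Ridges, for $\nu>2$ and $\Delta\le c\epsilon^2$.* Write $x=(x_1,x')$ and $h=\epsilon^{2/\nu}\ge\epsilon$, and require $|\theta_1|\le\epsilon/2$. Put
$$F_\theta(x)=\chi(x_1-\theta_1,x')\big(\tau-(x_1-\theta_1)^2\big),$$
$$f_\theta(x)=F_\theta(x)+\epsilon^2\psi((x-\theta)/h)\,e^{-|x'-\theta'|^2/h^2}.$$
On $\mathbb B(\theta,\epsilon)$ we have $f_\theta\ge\tau+\epsilon^2-|x-\theta|^2\ge\tau$. Moving $x_1$ away from $\theta_1$ by $\epsilon$ gives
$$\underline f_\theta(x)\le\Big(\tau-(x_1-\theta_1)^2-2\epsilon|x_1-\theta_1|-\epsilon^2\big(1-e^{-|x'-\theta'|^2/h^2}\big)\Big)^+ .$$
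Thus $V(f_\theta)=\tau$. On $G_\theta$ we have $|x_1-\theta_1|\le\Delta/\epsilon$ and $|x'-\theta'|\lesssim h\sqrt\Delta/\epsilon$, so packing gives $K\gtrsim N_3$.

The last display also gives $\underline f_\theta\le F_\theta$ on the support of the bump, and elsewhere this is immediate. For any other parameter $\tilde\theta$, shifting $x_1$ by $\tilde\theta_1-\theta_1$ gives $\overline f_{\tilde\theta}\ge F_\theta$. This proves (4).

*Combining the families.* If (i) is unavailable, then $N_1\le N_2$. The term $N_2$ is supplied by (ii) when $\nu<3$ and by (iii) when $\nu>3$. When that family is unavailable, (i) is available and $N_2\lesssim N_1$. If (iv) is unavailable, then $N_3\lesssim N_1$. So some family always has $K\ge c_1N(\Delta,\epsilon)$.

Choose $\Delta$ with $T\Delta^2=c_1N(\Delta,\epsilon)$. Then $T\Delta\asymp\mathcal R$. For large $T$, $\Delta$ is small and $K\ge4$, uniformly in $\epsilon$. Apply Lemma A.1. ∎

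### A.5 Proof of Corollary 3.6

Family (iii) also works for the SE kernel. When $T\epsilon^4$ is large, the solution of $T\Delta^2=c_1(\epsilon^2/\Delta)^m$ satisfies $\Delta\le c\epsilon^2$ and gives $K\ge4$. This proves the lower bound.

For the upper bound, apply Theorem 3.4 with arbitrarily large $\nu$. Up to factors $T^{O(1/\nu)}$, the three terms of $\mathcal R/\sqrt T$ are $1$, $(T\epsilon^4)^{m/(2m+4)}$ and $(T\epsilon^4)^{(m+1)/(2m+10)}$. The second is the largest. ∎

### A.6 Proof of Proposition 4.1

(a) Run Algorithm 1 on the claims $(x,a,a+3B)$ with $a\in\xi\mathbb Z\cap[-2B,B]$, in decreasing order of $a$. Put $V'=\sup_{\mathcal C}\underline f$. Some true claim has $a\ge V'-3\xi$. On the event in A.1, every claim used therefore satisfies
$$(V'-v)^+\le3\xi+\Phi_n(0,3B)\,p_{a,a+3B}(v).$$
The same summation gives $\mathbb E\sum_t(V'-f(x_t))^+=O(T/L^2)$. The action defining $\kappa_{\tau,p}$ lies in $\mathcal C$, so $\tau-(\kappa_{\tau,p}\epsilon)^p\le V'$.

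(b) Let $f_\pm=\tau k(\cdot,\pm\theta)$ with $|\theta|=\epsilon/2$. Draw the budgets independently and uniformly from $\{0,\epsilon\}$. When the budget is $\epsilon$, the adversary for $f_\pm$ adds $\pm2\theta$, which produces the reward $f_\mp(\tilde x_t)$. The history has the same law under both functions. In a round with budget zero, the two shortfalls sum to at least $\tau(1-k_0(\epsilon/2))$. ∎

### A.7 Proof of Proposition 4.2

Use family (ii), so that $K\ge c_\epsilon\Delta^{-m}$, and keep its sets $G_i$. Add to every member one common bump of height $\Delta/2$ and fixed width. Place it in $\{\chi=1\}$, at distance more than $4\epsilon$ from all $\theta_i$. Let $f_0$ be $(\tau-\Delta)\chi$ plus this bump. As before, adversary $i$ can produce $\max\{f_0,\underline f_i\}$. This reward is at most $\tau=V(f_i)$, equals $f_0$ outside $G_i$, and is within $\Delta$ of it on $G_i$.

On the unattacked $f_0$, each request in a set $G_i$ costs $\Delta/2$. Hence some $i$ has $\mathbb E_0T_i\le\min\{T,2R_0/\Delta\}/K$. Take $\Delta$ to be a small multiple of $R_0^{-1/(m+1)}$. Then $K\ge4$ and $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le R_0\Delta/K\le1/2$. So $\mathbb E_iT_i\le3T/4$, and the regret against $V(f_i)$ is at least $T\Delta/8$. ∎

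## Appendix B. The Search Procedure and Proof of Proposition 3.3

Put $U(x)=\max_{|\delta|\le\epsilon}u(x+\delta)=\tau-\underline f(x)$. Let $x^*\in\mathcal C$ be a global minimizer of $U$, and put $g=\nabla u(x^*)$ and $D=\Delta-U(x^*)\ge\Delta$. We must query a point with $U(x)\le U(x^*)+D$.

The condition on $r$ gives $N(\Delta,r)\lesssim N(\Delta,\epsilon)$, so we evaluate the terms $N_i$ at $r$. We fix two large constants, first $A$ and then $A_1$. The constants used to choose them do not depend on them, except those written $C_A$.

Call $\delta$ *active* if it attains $U(x^*)$. The first-order condition for a minimum of $U$ is
$$0\in\operatorname{conv}\{\nabla u(x^*+\delta):\delta\text{ active}\}.\tag{5}$$

### B.1 A uniform grid

**Step 1.** Query a grid of $\mathcal C$ with mesh $c\min\{\Delta^{1/\nu},\Delta/r^{s-1}\}$. This takes $O(N_1+N_2)$ queries.

If $\nu<2$, then (5) gives $|g|\lesssim r^{\nu-1}$. Hence $U(x^*+z)-U(x^*)\lesssim|z|(|z|+r)^{\nu-1}$, and Step 1 succeeds.

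From now on $\nu>2$. Put $H=\nabla^2u(x^*)$, $\lambda=\|H\|$ and $w=\lambda r^2+r^s$. By (5) and Taylor's theorem,
$$|g|\lesssim\lambda r+r^{s-1},\qquad |u(x^*+z)|\lesssim(1+|z|/r)^3\max\{w,D\}.\tag{6}$$
There are three cases.

- *Slack:* $w\le D$.
- *Flat:* $w>D$ and $\lambda<A_1r^{s-2}$.
- *Curved:* $w>D$ and $\lambda\ge A_1r^{s-2}$.

In the flat case $\Delta\lesssim r^s$, so the mesh is $O(r)$. Also $|\nabla u|\lesssim r^{s-1}$ on $\mathbb B(x^*,Cr)$. Step 1 therefore succeeds.

### B.2 Localization and charts

We use the following form of the Yomdin–Gromov lemma [22]. Let $Y\subset[-1,1]^d$ be a compact semialgebraic set of dimension at most $m$. Then $Y$ is covered by the images of boundedly many maps $[0,1]^m\to Y$ whose first derivatives are bounded and Lipschitz. All bounds depend only on $d$ and on the number and degrees of the defining polynomials, and not on their coefficients.

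Below, polynomials have degree at most $\lfloor\nu\rfloor$, $J$ is the dimension of their space, and $\|\cdot\|_\Omega$ is the supremum norm on $\Omega$.

**Step 2.** For each dyadic $W\in[\max\{\Delta,r^s\},C]$, cover $\mathcal C$ by a grid of cubes $Q$ with side $h=W^{1/\nu}\ge r$ and centers $x_Q$. In each cube start with $S=Q$. Repeat the following stage $C\log(1/\Delta)$ times, or until $S$ is empty.

1. Put $\Omega=S+\mathbb B(0,Ar)$. Choose $z_1,\ldots,z_J\in\Omega$ maximizing the absolute Vandermonde determinant. By Cramer's rule, their Lagrange polynomials satisfy $\|q_i\|_\Omega\le1$.
2. Query these points, obtain answers $v_i$, and put $\hat P=\sum_iv_iq_i$.
3. Apply the Yomdin–Gromov lemma to
$$\big\{\big((x-x_Q)/h,\,q_1(x),\ldots,q_J(x)\big):x\in Q,\ \max_i|q_i(x)|\le1\big\}.$$
Reading off $x$ gives $O(1)$ *charts* $\phi:[0,1]^m\to Q$ that cover $S$. Query the image under each chart of a grid with small constant mesh.
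4. Replace $S$ by $\{x\in S:\|\hat P\|_{\mathbb B(x,Ar)}\le\frac14\|\hat P\|_\Omega\}$.

Step 2 takes $O(N_1\log^2(1/\Delta))$ queries.

Let $P$ be the Taylor polynomial of $u$ at $x_Q$. Since $\Omega$ is a union of balls of radius $Ar$, equivalence of norms on polynomials gives
$$r|\nabla P|\le C\|P\|_\Omega/A\quad\text{within distance }r\text{ of }\Omega.\tag{7}$$
On the same set $|u-P|\le C_AW$. Validity of the answers and interpolation give
$$\|\hat P-P\|_\Omega\le C\|P\|_\Omega/A+C_AW.\tag{8}$$

**Lemma B.1.** *Let $W$ be the dyadic value with $\max\{w,D\}\le W<2\max\{w,D\}$. Some chart has $\phi(y^*)=x^*$ for some $y^*$ and has the following properties. The maps $U\circ\phi$ and $F=r(\nabla u)\circ\phi$ are $CW$-Lipschitz. If $|y-y^*|\lesssim\alpha\le1$, then $|\phi(y)-x^*|\lesssim h\alpha$ and*
$$u(\phi(y))-u(x^*)\lesssim|g|h\alpha+W\alpha^2,$$
$$|F(y)-F(y^*)-F'(y^*)(y-y^*)|\lesssim W\alpha^2+r^{s-1}h\alpha .$$

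*Proof.* Consider a cube containing $x^*$. By (6), $\|P\|_{\mathbb B(x^*,Ar)}\le C_AW$. Suppose that $x^*\in S$ and that $\|P\|_\Omega$ exceeds a large multiple of $W$. Then both $\|P\|_{\mathbb B(x^*,Ar)}$ and the error in (8) are at most $\|P\|_\Omega/10$. The update keeps $x^*$, because $0.2\le0.9/4$. It halves $\|P\|_\Omega$, because $1.1/4+0.1\le1/2$. Initially $\|P\|_\Omega\le C_A$, so some stage has $x^*\in S$ and $\|P\|_\Omega\lesssim W$. Take a chart of that stage covering $x^*$.

For any polynomial $q$ we have $q\circ\phi=\sum_iq(z_i)\,q_i\circ\phi$. Its derivative therefore has size and Lipschitz constant $O(\|q\|_\Omega)$. By (7), this is $O(W)$ for $q=P(\cdot+\delta)$ with $|\delta|\le r$, and for $q=r\partial_iP$.

It remains to treat the Taylor remainder. On $3Q$ we have $|\nabla^i(u-P)|\lesssim W/h^i$ for $i\le2$. Over distance $O(h\alpha)$, its Hessian changes by $O(Wh^{-2}\alpha^{s-2})$. The derivative of $\phi$ has size and Lipschitz constant $O(h)$. The chain rule now gives all the assertions, with $W\alpha^2+(r/h)W\alpha^{s-1}$ on the right of the last one.

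If $s=3$, the extra term is at most $W\alpha^2$. If $s=\nu$, it equals
$$r(h\alpha)^{\nu-1}\le(h\alpha)^\nu+r^{\nu-1}h\alpha\le W\alpha^2+r^{s-1}h\alpha.\qquad∎$$

In the slack case $W<2D$. So $U\circ\phi$ is $CD$-Lipschitz, and Step 2 succeeds.

### B.3 Geometry of the curved case

Here $\Delta<w\lesssim r^2$, so $r>\Delta^2$ and hence $\epsilon\le r\le2\epsilon$. Work in an eigenbasis $\mathbf e_i$ of $H$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_m$. Let $\Pi$ project onto the directions with $\lambda_i\ge\lambda/10$. The next lemma shows that the gradient must be matched finely only in these directions.

**Lemma B.2.** *We have $\lambda_1=\lambda$ and $|g|\lesssim\epsilon^{s-1}$. For $x=x^*+z$ and $\omega=\nabla u(x)-g$,*
$$U(x)-U(x^*)\le u(x)-u(x^*)+\epsilon|\Pi\omega|+C|\omega|^2/\lambda+C\epsilon^{s-1}|z|.\tag{9}$$

*Proof. Eigenvalues.* Suppose $\lambda_m<0$. For $R>1$, expand the inequality $u(x^*)\le U(x^*+R\epsilon\mathbf e_m)$ and use (6). This gives
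$$|\lambda_m|(R-1)^2\lesssim(R+R^3/A_1)\lambda .$$
Taking $R$ and then $A_1$ large gives $\lambda_m\ge-\lambda/100$. Hence $\lambda_1=\lambda$. We may also assume that $\|\nabla^2u-H\|\le\lambda/100$ on $\mathbb B(x^*,\epsilon)$.

*Multipliers.* For any vector $\omega$, let $\delta$ maximize $\tilde u(\delta)=u(x^*+\delta)+\omega\cdot\delta$ over $|\delta|\le\epsilon$. Compare $\delta$ with whichever of $\pm\epsilon\mathbf e_1$ differs from it by at least $\epsilon$ in the first coordinate. Taylor's theorem gives
$$0\ge-2\epsilon|\nabla\tilde u(\delta)|+\tfrac12\big(1-\tfrac8{100}\big)\lambda\epsilon^2 .$$
So $|\delta|=\epsilon$, and the Lagrange condition reads
$$\mu\delta=\nabla\tilde u(\delta)=g+\omega+H\delta+O(\epsilon^{s-1}),\qquad\mu\ge\lambda/5.\tag{10}$$

*The gradient.* Take $\omega=0$. Reweighting (5) by the positive multipliers gives a random active $\delta$ with $\mathbb E\delta=0$. Since $u(x^*+\delta)\ge u(x^*-\delta)$, we have $g\cdot\delta\ge-C\epsilon^s$. This variable has mean zero, so $\mathbb E|g\cdot\delta|\lesssim\epsilon^s$. Taking the inner product of (10) with $\delta$ gives
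$$\mu\epsilon^2=2\big(U(x^*)-u(x^*)\big)-g\cdot\delta+O(\epsilon^s).$$
The first term is not random, so $|\mathbb E\mu\delta|\lesssim\epsilon^{s-1}$. Averaging (10) now gives $|g|\lesssim\epsilon^{s-1}$.

*The inequality.* Let $\omega=\nabla u(x)-g$. Integrate the first-order Taylor remainder of $\nabla u$ along the segment from $x^*$ to $x$. For $|\delta|\le\epsilon$ this gives
$$u(x+\delta)=u(x)-u(x^*)+\tilde u(\delta)+O(\epsilon^{s-1}|z|).$$
At the maximizer of $\tilde u$ we have $\tilde u(\delta)\le U(x^*)+\omega\cdot\delta$. In each direction outside $\Pi$ we have $\mu-\lambda_i\ge\lambda/10$, so (10) gives $|\delta_i|\lesssim(|\omega|+\epsilon^{s-1})/\lambda$. Thus
$$\omega\cdot\delta\le\epsilon|\Pi\omega|+C|\omega|^2/\lambda+C|\omega|\epsilon^{s-1}/\lambda .$$
If $|z|\le\epsilon$, then $|\omega|\le2\lambda|z|$, which bounds the last term. If $|z|>\epsilon$, use $|\omega|\epsilon^{s-1}\le|\omega|^2+\epsilon^{2s-2}$ and $\epsilon^{2s-2}/\lambda\le\epsilon^{s-1}|z|$. ∎

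### B.4 Selecting curved cubes

For $A_1r^s\le W\le Cr^2$, put $\bar\lambda=W/r^2$ and $\ell=\bar\lambda^{1/(s-2)}$. Then $r\le\ell\lesssim1$. In the curved case, the value of $W$ in Lemma B.1 lies in this range and has $\lambda\le\bar\lambda\le4\lambda$.

**Lemma B.3.** *For each such $W$ and each $1\le j\le m$, the answers in Step 2 determine a list of $O(\max\{h,\ell\}^{-j}h^{j-m})$ cubes. In the curved case, if $W$ is as in Lemma B.1 and $j=\operatorname{rank}\Pi$, the list includes every cube containing $x^*$.*

*Proof.* If $\ell\le A_1h$, list all cubes. Suppose that $\ell>A_1h$. We have $h\ge A_1^{1/\nu}r\ge Ar$, so the first stage has $Q\subset\Omega\subset3Q$. Also $W\le A_1^{-2/\nu}\bar\lambda h^2$, and $\nabla^2u$ varies on $3Q$ by at most $CA_1^{2-s}\bar\lambda$.

For the designated $W$ and a cube containing $x^*$, a second-order expansion at $x^*$ together with (6) gives $\|P\|_\Omega\le C_0\bar\lambda h^2$. The constant $C_0$ does not depend on $A$ or $A_1$. List a cube if its first-stage polynomial satisfies
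$$\|\hat P\|_\Omega\le2C_0\bar\lambda h^2,\qquad\lambda_j(\nabla^2\hat P(x_Q))\ge\bar\lambda/80 .$$
If either $\|P\|_\Omega$ or $\|\hat P\|_\Omega$ is at most $2C_0\bar\lambda h^2$, then (8) gives
$$\|\hat P-P\|_\Omega\lesssim\big(A^{-1}+C_AA_1^{-2/\nu}\big)\bar\lambda h^2 .$$
For large $A$ and then $A_1$, it follows that $\|\nabla^2\hat P(x_Q)-\nabla^2u\|\le\bar\lambda/200$ throughout $Q$. Since $\lambda_j(H)\ge\bar\lambda/40$, the cubes containing $x^*$ are listed.

By the same estimates, every listed cube lies in
$$Z=\{x\in[-C,C]^m:\lambda_j(\nabla^2u(x))\ge\bar\lambda/200,\ |\nabla u(x)|\le C\bar\lambda h\}.$$
Cover $Z$ by $O(\ell^{-m})$ boxes of side $c\ell$, on each of which the Hessian varies by at most $\bar\lambda/400$. In a box meeting $Z$, the function $u$ is $\bar\lambda/400$-strongly convex along a fixed $j$-dimensional subspace. Within the box, each translate of that subspace meets $Z$ in a set of diameter $O(h)$. By Fubini's theorem, $\operatorname{vol}Z\lesssim(h/\ell)^j$. Dividing by $h^m$ bounds the length of the list. ∎

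### B.5 The final queries

**Step 3.** For each $W$ from Step 2 in the range of B.4, choose dyadic numbers
$$\alpha\asymp\min\Big\{\sqrt{\Delta/W},\ \frac{\Delta}{r^{s-1}h}\Big\},\qquad\beta\asymp\min\{\alpha,\Delta/W\},$$
with small implied constants. Let $\Gamma_j$ consist of the points of $[0,1]^m$ that have some $m-j$ coordinates in $\alpha\mathbb Z$ and the others in $\beta\mathbb Z$. For each $j$, query $\phi(\Gamma_j)$ for every chart of every cube listed for $(W,j)$.

*Success.* In the curved case take $W$, $\phi$ and $y^*$ from Lemma B.1, and let $j=\operatorname{rank}\Pi$. Intersect a cell of the $\alpha$-grid containing $y^*$ with the affine space
$$\{y:\Pi F'(y^*)(y-y^*)=0\}.$$
This space has codimension at most $j$. A vertex of the resulting polytope therefore has at least $m-j$ coordinates in $\alpha\mathbb Z$. Rounding the others gives $y\in\Gamma_j$ with $|y-y^*|\lesssim\alpha$ and $|\Pi F'(y^*)(y-y^*)|\lesssim W\beta$.

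At $x=\phi(y)$ we have $r\omega=F(y)-F(y^*)$. So $|\omega|^2/\lambda\lesssim W^2\alpha^2/(r^2\lambda)\lesssim W\alpha^2$. Substituting the other bounds of Lemmas B.1 and B.2 into (9) gives
$$U(x)-U(x^*)\le C\big(W\alpha^2+r^{s-1}h\alpha+W\beta\big)\le\Delta .$$

*Number of queries.* Each cube has $O(\log(1/\Delta))$ charts, and there are $O(\log(1/\Delta))$ pairs $(W,j)$. By Lemma B.3, it suffices to show that
$$X=(h\alpha)^{j-m}\big(\max\{h,\ell\}\,\beta\big)^{-j}\lesssim N_1+N_2+N_3 .$$
Note that $W/\ell=r^2\ell^{s-3}\le r^{s-1}$. If the second term in the definition of $\alpha$ is the smaller one, then $h\alpha$ and $\max\{h,\ell\}\beta$ are both $\gtrsim\Delta/r^{s-1}$, and $X\lesssim N_2$. Otherwise $\alpha\asymp\sqrt{\Delta/W}$ and $\beta\asymp\Delta/W$, so
$$X\lesssim\Big(\frac W{\ell\Delta}\Big)^j\Big(\frac{W^{1/2-1/\nu}}{\sqrt\Delta}\Big)^{m-j}.$$
The right side is a multiple of a power of $W$, and it is nondecreasing when $s=3$. It suffices to check the endpoints of $[\max\{\Delta,r^s\},Cr^2]$.

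- At $W\asymp r^2$, it is of order $(r^2/\Delta)^j(r^{1-2/\nu}/\sqrt\Delta)^{m-j}$. This is largest at $j=1$ or $j=m$, where it is at most $N_3$ or $N_2$.
- If $s=\nu$ and $W=r^\nu\ge\Delta$, both bases are at most $r^{\nu-1}/\Delta$, which gives $N_2$.
- If $s=\nu$ and $W=\Delta\ge r^\nu$, then $\ell\ge h$. Both bases are at most $\Delta^{-1/\nu}$, which gives $N_1$.

This completes the proof of Proposition 3.3. ∎
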